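# Which Non-Monotonic Cause-Effect Relations Preserve Stable Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal literals let the rules of a logic program inspect the causes of an atom through a query function. Fandinno (2016a) proved that causal stable models correspond one-to-one to standard stable models when no such queries are made. He also proved that the causal stable model is unique when no recursion goes through negation or non-monotonic queries. For any finite set of labels, we determine exactly which sets of queries may be used recursively without losing these properties. The criterion is a finite signed graph that depends on the queries but not on the program. All positive programs have a unique causal stable model iff this graph is acyclic, and all have at least one iff it has no odd cycle. With an odd cycle, positive programs simulate default negation. The one-to-one correspondence holds for all programs iff the graph is acyclic and the truth of each causal literal depends only on the truth of its atom. Finally, when the labels are part of the input and queries can be evaluated in exponential time, existence of a causal stable model is NEXP-complete. Hardness already holds for positive programs with a single query, a variant of necessary cause.

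## 1 Introduction

A stable model tells us which atoms are true, but it keeps no record of the reasons. The causal semantics of Cabalar et al. (2014a) supplies this record by assigning to each atom a set of graphs of rule labels. Causal literals make these graphs available to the program itself, so that a rule may fire because some agent was necessary for an event. The conclusion of that rule acquires causes in its turn, and they may alter the answer to the original question.

Suppose, for instance, that Suzy, Billy and John each switch on one of three lamps placed in a circle. Whenever a lamp's owner was necessary for lighting it, that lamp also feeds the next one. This is program $P_1$:

$$
\begin{array}{ll}
suzy:\ lamp_1 \qquad & lamp_2\leftarrow suzy\ \mathtt{necessary}\ lamp_1\\
billy:\ lamp_2 & lamp_3\leftarrow billy\ \mathtt{necessary}\ lamp_2\\
john:\ lamp_3 & lamp_1\leftarrow john\ \mathtt{necessary}\ lamp_3
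\end{array}
$$

Each agent is necessary exactly when the previous one is not. Hence $P_1$ has no causal stable model, although it contains neither negation nor constraints. We will see that this cannot happen in any positive program whose causal literals only ask about the necessity of two agents.

Causal literals were first defined for monotonic queries (Fandinno 2016b) and then for non-monotonic ones (Fandinno 2016a). Theorem 2 of the latter paper shows that the semantics extends stable models conservatively. It covers *regular* programs, in which every causal literal is a plain atom. For other programs, Proposition 3 of that paper gives existence and uniqueness under stratification, which forbids all recursion through non-monotonic queries. The same paper shows that existence of a model is NP-complete for necessary causal literals, and it leaves the complexity of other non-monotonic literals open.

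In this paper we replace these sufficient conditions by exact ones. We assume throughout that the set of labels is finite, which Fandinno does not require. Programs may still be infinite. Section 2 recalls the semantics and simplifies its reduct. Section 3 defines the *influence graph* of a set of queries and classifies all such sets by its cycles. Section 4 gives the exact scope of the conservative extension theorem and extends the stratification result. Section 5 applies the classification to necessary, contributory and shortest causes. Section 6 shows that the general language is NEXP-complete for queries that can be evaluated in exponential time. Section 7 discusses related work. The proofs are in the appendices.

## 2 Causal Programs

We use the graph representation of causal values from Cabalar et al. (2014a). Fix a finite set $Lb$ of labels.

**Definition 1 (Value).** A *cause* is a reflexive and transitive directed graph $G$ with vertex set $V(G)\subseteq Lb$. A *value* is a set of causes closed under supergraphs. The sets of causes and values are denoted by $\mathbf C$ and $\mathbf V$.

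Values are ordered by inclusion, written $\le$, with bottom $0=\emptyset$ and top $1=\mathbf C$. Addition $+$ is union and product $*$ is intersection. The application $t\cdot u$ consists of the causes that contain $G\cup H\cup(V(G)\times V(H))$ for some $G\in t$ and $H\in u$.

*Terms* are built from labels with these operations, and every value is denoted by a term. In a term, a cause stands for the set of its supergraphs, and a label for the cause with that single vertex. We write $\min t$ for the $\subseteq$-minimal members of $t$, which are its $\le$-maximal causes in Fandinno's notation. A cause *meets* a set of labels $\mathcal A$ if it has a vertex in $\mathcal A$. Thus $t\le\sum\mathcal A$ says that every member of $t$ meets $\mathcal A$.

Every non-zero value contains the complete graph $\Omega$ on $Lb$, so products and applications of non-zero values are non-zero. For $l\in V(K)$, let $K|l$ be the subgraph of $K$ induced by the vertices with an edge to $l$. Put also $K|1=K$. The definition of application gives

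$$K\in t\cdot l\quad\text{iff}\quad l\in V(K)\text{ and }K|l\in t. \tag{1}$$

The next definitions are from Fandinno (2016a).

**Definition 2 (Causal query).** A *query* is a function $\psi:\mathbf C\times\mathbf V\to\{0,1\}$ such that $\psi(G,t)\le\psi(G,u)$ whenever $u\le t$. It is *monotonic* if $\psi(G,t)\le\psi(G',u)$ for all $G'\subseteq G$ and all $t,u$. We write

$$F_\psi(t)=\sum\{G\in\min t\mid\psi(G,t)=1\}.$$

Clearly $F_\psi(t)\le t$. A monotonic query ignores its second argument, and its operator $F_\psi$ preserves $\le$.

***Syntax.*** A *causal literal* is an expression $(\psi::A)$, where $A$ is an atom. It is *regular* if $\psi$ is constantly $1$, and it is then written $A$. A *program* is a set of rules

$$r:\ p\leftarrow B_1,\dots,B_m \tag{2}$$

where $r\in Lb\cup\{1\}$ and $p$ is an atom. Each $B_j$ is a term, a causal literal, or a causal literal preceded by $\mathit{not}$ or $\mathit{not\ not}$. In the last case $B_j$ is *negated*. In this paper an omitted label means $r=1$.

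A program is *positive* if it has no negated literals. It is *over* a set of queries $\Psi$ if the queries of all its non-regular literals are in $\Psi$. A *standard* program is an ordinary propositional non-disjunctive program, possibly with double negation, under its usual stable models (Gelfond and Lifschitz 1988; Lifschitz et al. 1999).

***Semantics.*** An *interpretation* $I$ maps atoms to values, and $I^{cl}=\{p\mid I(p)\ne0\}$ is its set of true atoms. We put $I(\psi::A)=F_\psi(I(A))$. The value $I(\mathit{not}\ B)$ is $1$ if $I(B)=0$, and $0$ otherwise. An interpretation is a *model* if $(I(B_1)*\dots*I(B_m))\cdot r\le I(p)$ for each rule (2).

**Definition 3 (Causal stable model).** Let $\psi^t(G,u)=1$ iff some $G'\in\min t$ with $G'\supseteq G$ has $\psi(G',t)=1$. The *reduct* $P^I$ is obtained in three steps:

1. delete the rules with a negated literal of value $0$ in $I$;
2. delete the remaining negated literals;
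3. replace each non-monotonic $(\psi::A)$ by $(\psi^{I(A)}::A)$.

The reduct has a least model (Fandinno 2016a, Corollary 1). If that model is $I$, then $I$ is a *causal stable model* of $P$.

We will work with a simpler reduct. Let $P_I$ be obtained by steps 1 and 2, followed by replacing each non-regular $(\psi::A)$ with two body elements: the atom $A$ and the term $F_\psi(I(A))$. This program is regular and positive. Its least model $\Gamma(I)$ is the sum of the finite iterates of the direct consequences operator.

**Proposition 1.** *An interpretation $I$ is a causal stable model of $P$ iff $\Gamma(I)=I$. In that case, every atom $p$ satisfies*

$$I(p)=\sum\{(I(B_1)*\dots*I(B_m))\cdot r\mid (r:p\leftarrow B_1,\dots,B_m)\in P\}. \tag{3}$$

## 3 Positive programs and influence graphs

A cause $H$ is *addable* to a value $t$ if $H\notin t$ and $t\cup\{H\}$ is a value. In that case $t+H=t\cup\{H\}$. The following graph records the effects of such one-element changes.

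**Definition 4 (Influence graph).** The *influence graph* $D(\Psi)$ of a set of queries $\Psi$ has vertex set $\mathbf C$. For $H\ne K$, it has

- a *negative* edge $H\to K$ if $K\in F_\psi(t)$ and $K\notin F_\psi(t+H)$, for some $\psi\in\Psi$ and some $t$ to which $H$ is addable;
- a *positive* edge $H\to K$ if $K\notin F_\psi(t)$ and $K\in F_\psi(t+H)$ for some such $\psi$ and $t$, or if $H=K|l$ for some $l\in V(K)$.

Both edges may be present. A directed cycle or closed walk is *odd* if it has an odd number of negative edges, and *even* otherwise.

**Theorem 1 (Classification).** *Let $\Psi$ be any set of queries over a finite set of labels.*

1. *If $D(\Psi)$ has no odd cycle, then every positive program over $\Psi$ has a causal stable model.*
2. *If $D(\Psi)$ is acyclic, then every positive program over $\Psi$ has exactly one causal stable model.*
3. *If $D(\Psi)$ has a cycle, then some finite positive program over $\Psi$ has two causal stable models with the same true atoms.*
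4. *If $D(\Psi)$ has an odd cycle, then every standard program $Q$ without double negation translates into a positive program over $\Psi$ whose causal stable models are in bijection with the stable models of $Q$. For fixed $Lb$ and $\Psi$, the translation has linear size. In particular, some finite positive program over $\Psi$ has no causal stable model.*

For positive programs, therefore, a set of queries behaves in one of three ways. It guarantees a unique model, or it guarantees a model but allows several, or it simulates default negation. Section 5 shows that all three cases occur.

## 4 Negation and two-valued equivalence

The *standard version* $P^{st}$ of a program $P$ is what remains when labels are forgotten. Rule labels are erased, and a term becomes true or false according to whether it is non-zero. A literal $(\psi::A)$ becomes $A$ if $F_\psi(1)\ne0$, and false otherwise. This is how the literal behaves when $A$ takes only the values $0$ and $1$.

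We say that $P$ and $P^{st}$ are *two-valued equivalent* if $I\mapsto I^{cl}$ is a bijection from the causal stable models of $P$ onto the stable models of $P^{st}$. A query $\psi$ is *truth-functional* if, for every $t\ne0$, we have $F_\psi(t)\ne0$ iff $F_\psi(1)\ne0$.

**Theorem 2 (Conservative extension).** *Let $\Psi$ be any set of queries over a finite set of labels.*

1. *Every program over $\Psi$ is two-valued equivalent to its standard version iff all queries in $\Psi$ are truth-functional and $D(\Psi)$ is acyclic.*
2. *The sets of true atoms of the causal stable models of $P$ are exactly the stable models of $P^{st}$, for every program $P$ over $\Psi$, iff all queries in $\Psi$ are truth-functional and $D(\Psi)$ has no odd cycle.*

For finitely many labels, Theorem 2 of Fandinno (2016a) is the case $\Psi=\emptyset$ of the first statement.

***Stratified programs.*** Theorem 1 can also be applied one stratum at a time. A *level mapping* of $P$ assigns an ordinal $\lambda(A)$ to each atom so that, in every rule with head $p$, each body atom $A$ has $\lambda(A)\le\lambda(p)$. The inequality must be strict if $A$ occurs in a negated literal. Let $\Psi_\alpha$ be the set of queries $\psi$ such that $(\psi::A)$ occurs in a rule with head $p$ and $\lambda(A)=\lambda(p)=\alpha$.

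**Corollary 1.** *Let $P$ be a program over a finite set of labels with a level mapping. If no $D(\Psi_\alpha)$ has an odd cycle, then $P$ has a causal stable model. If every $D(\Psi_\alpha)$ is acyclic, then $P$ has exactly one.*

Fandinno's stratified programs are those for which every $\Psi_\alpha$ can be chosen to contain only monotonic queries. By Theorem 1, neither condition on the sets $\Psi_\alpha$ in Corollary 1 can be weakened.

## 5 Necessary, contributory and shortest causes

An *agent* is a set of labels $\mathcal A$. The first two queries below are those of Fandinno (2016a):

$$
\begin{array}{ll}
\psi^{nec}_{\mathcal A}(G,t)=1 &\text{iff } t\le\sum\mathcal A,\\
\psi^{cont}_{\mathcal A}(G,t)=1 &\text{iff } G\text{ meets }\mathcal A,\\
\psi^{short}(G,t)=1 &\text{iff no member of } t\text{ has fewer vertices than }G.
\end{array}
$$

Acyclicity can often be checked without building the influence graph.

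**Proposition 2.** *Let $w:\mathbf C\to\mathbb N$ be non-decreasing with respect to $\subseteq$. Suppose that $w(H)<w(G)$ whenever $\psi\in\Psi$, $H$ is addable to $t$, $G\in\min t$, $\psi(G,t)=1$ and $\psi(G,t+H)=0$. Then $D(\Psi)$ is acyclic.*

This applies to $\psi^{short}$ with $w(G)=|V(G)|$. That query is also truth-functional. Hence programs may propagate only shortest causes, with any amount of recursion and negation, and remain two-valued equivalent to their standard versions.

Truth-functionality alone does not suffice. Let $\psi_a(G,t)=1$ iff $a\notin V(G)$ or $t\le a$. This truth-functional query keeps the causes that avoid the label $a$, unless there are none, in which case it keeps them all. Consider program $P_2$:

$$a:\ p\qquad b:\ q\qquad q\leftarrow(\psi_a::p)\qquad p\leftarrow(\psi_b::q)$$

It has one causal stable model with $I(p)=a$ and $I(q)=a+b$, and another with $I(p)=a+b$ and $I(q)=b$. Its standard version has only one stable model.

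For necessary causes, the classification depends only on how the agents are ordered by inclusion.

**Theorem 3 (Necessary causes).** *Let $\mathfrak A$ be a family of agents over a finite set of labels. Let $\Psi$ consist of the queries $\psi^{nec}_{\mathcal A}$ with $\mathcal A\in\mathfrak A$, together with any monotonic queries.*

1. *If $\mathfrak A$ is a chain, then $D(\Psi)$ is acyclic. It remains so if contributory queries are added.*
2. *If $\mathfrak A$ is not a chain, but each agent is incomparable with at most one other, then $D(\Psi)$ has a cycle but no odd cycle.*
3. *If some agent is incomparable with two others, then $D(\Psi)$ has an odd cycle.*

Take pairwise disjoint non-empty agents, as in $P_1$. For positive programs, one agent guarantees a unique model, two guarantee a model, and three suffice to simulate negation.

## 6 Decisive causes, responsibility and complexity

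For a fixed language, Theorem 1 yields a dichotomy.

**Corollary 2.** *Fix a finite set of labels and a set of queries $\Psi$, and consider finite positive programs over $\Psi$. If $D(\Psi)$ has no odd cycle, a causal stable model can be computed in polynomial time. Otherwise, deciding whether one exists is NP-complete.*

When the labels belong to the input, small variations of necessary cause are much harder. We consider two:

$$
\begin{array}{ll}
\psi^{dec}(G,t)=1 &\text{iff } t\le\sum V(G),\\
\psi^{resp}_{\mathcal A,k}(G,t)=1 &\text{iff } t\le\sum(\mathcal A\cup\Delta)\text{ for some }\Delta\subseteq Lb\setminus V(G)\text{ with }|\Delta|\le k.
\end{array}
$$

The first query selects the *decisive* causes, that is, those whose own labels are jointly necessary. The second says that $\mathcal A$ becomes necessary after at most $k$ labels outside $G$ are removed. For $k=0$ it is $\psi^{nec}_{\mathcal A}$. For a singleton $\mathcal A$, it expresses a degree of responsibility of at least $1/(k+1)$, in the form that Meliou et al. (2010) gave to the notion of Chockler and Halpern (2004).

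Below, *exponential* means $2^{N^{O(1)}}$, where $N$ is the size of the input.

**Theorem 4 (Complexity).** *Consider finite programs, with their labels given as part of the input.*

1. *Suppose that each query can be evaluated in exponential time from $G$ and the list of members of $t$. Then existence of a causal stable model is in NEXP.*
2. *Existence is NEXP-complete for positive programs over $\{\psi^{dec}\}$. The same holds for positive programs over the queries $\psi^{resp}_{\{a\},k}$, with $a$ and $k$ given in the input.*
3. *For each $n\ge2$, both classes contain a program with $O(n)$ symbols and $2^{2^{n-1}}$ causal stable models, all with the same true atoms.*

The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$. So, unconditionally, no polynomial-time translation from either class into standard programs preserves the existence of a model.

## 7 Conclusions, related work and open issues

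Over finitely many labels, the cycles of the influence graph decide whether a set of queries guarantees existence or uniqueness of causal stable models for positive programs. Together with truth-functionality, they give the exact scope of the conservative extension theorem.

The closest earlier work is Fandinno (2016a), whose semantics we use unchanged. Cabalar et al. (2014b) study the complexity of causal questions asked about a program, rather than inside it.

The role of odd cycles is classical. A finite normal program without odd cycles in its dependency graph has a stable model (Fages 1994), and Papadimitriou and Yannakakis (1997) characterise structurally total programs by the absence of such cycles. For Boolean networks, an acyclic interaction graph gives a unique fixed point (Robert 1980), and the absence of odd cycles gives at least one (Aracena 2008; Richard 2010). Trinh et al. (2025) connect these two lines of work.

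Definition 4 adapts the interaction graph of a network, and our existence proof uses the familiar two-colouring of its components. However, the vertices here are causes, and the dependencies between atoms are unrestricted. Moreover, values must be closed under supergraphs, so the order produced by the colouring need not be a lattice. We deal with this by a dismantling argument in the style of Rival (1976). The use of succinct 3-colouring for a fixed point problem follows Kolaitis and Papadimitriou (1991). For the relation between kernels and stable models, see Dimopoulos and Torres (1996).

Two questions are not treated here. With infinitely many labels, one-element changes no longer capture every dependence of a query on its second argument, so a different graph is needed. Also, Theorem 4 settles the complexity of the general language, but does not locate each particular fragment, such as that of contributory literals.

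## Appendix A. Proof of Results

### A.1 Proof of Proposition 1

Let $L=(\psi::A)$, let $L^I$ be its reduct, and put $f=F_\psi(I(A))$. Then $\min f=\{G\in\min I(A)\mid\psi(G,I(A))=1\}$. We claim that every $J\le I$ satisfies

$$\sum\big(J(A)\cap\min f\big)\ \le\ J(L^I)\ \le\ J(A)*f. \tag{4}$$

A member of $J(A)\cap\min f$ is minimal in $J(A)$ and is accepted by the query of $L^I$. This gives the first inequality.

If $\psi$ is monotonic, the second inequality holds because $F_\psi$ preserves $\le$. Otherwise, let $G\in\min J(A)$ be accepted by $\psi^{I(A)}$. Then $G\subseteq G'$ for some $G'\in\min f$. Since $G\in I(A)$ and $G'$ is minimal there, $G=G'\in f$. This proves (4).

For $J\le I$, the right side of (4) is the value of what replaces $L$ in $P_I$. For $J=I$, all three expressions equal $f$. So $I$ is a model of $P^I$ iff it is a model of $P_I$, and we may assume that it is a model of both. Then $\Gamma(I)\le I$, and (4) shows that $\Gamma(I)$ is a model of $P^I$. The least model $M$ of $P^I$ therefore satisfies $M\le\Gamma(I)\le I$. In particular, $M=I$ implies $\Gamma(I)=I$.

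Conversely, suppose $\Gamma(I)=I$. Let $J_0\le J_1\le\cdots$ be the iterates of the direct consequences operator of $P_I$, starting at $0$. We show that $K\in J_n(p)$ implies $K\in M(p)$, by induction on $K$ under $\subseteq$ and, for fixed $K$, on $n$.

If $K\in J_{n+1}(p)$, there is a rule of $P_I$ with head $p$ and label $r$ whose body contains $G=K|r$ under $J_n$. Let $L=(\psi::A)$ be a non-negated literal of the original rule, and define $f$ as above. Then $G\in J_n(A)*f$. Choose $G'\in\min f$ with $G'\subseteq G$.

- If $G'\ne K$, then $G'\in I(A)$ gives $G'\in M(A)$ by the outer induction.
- If $G'=K$, then $G'=G\in J_n(A)$ gives $G'\in M(A)$ by the inner induction.

In both cases, (4) yields $G\in M(L^I)$. Since $M$ is a model of $P^I$, we get $K\in M(p)$. Hence $M=I$.

Finally, (3) says that $I$ is a fixed point of the direct consequences operator of $P_I$, as its least model must be. ∎

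### A.2 Preliminary facts

**Lemma 1.** *Every positive edge $H\to K$ has $H\subsetneq K$. Hence every cycle has a negative edge. Moreover, no edge leaves $\Omega$.*

*Proof.* The first claim is clear if $H=K|l$. Otherwise $K\in F_\psi(t+H)\setminus F_\psi(t)$. Choose $G\subseteq K$ in $\min(t+H)$ with $\psi(G,t+H)=1$. If $G\neq H$, then $G\in\min t$ and $\psi(G,t)=1$, so $K\in F_\psi(t)$, a contradiction. Thus $H=G\subseteq K$.

It follows that no positive edge leaves $\Omega$. No negative edge does either, because $\Omega$ is addable only to $0$ and $F_\psi(0)=0$. ∎

**Lemma 2.** *Let $\psi\in\Psi$ and $K\in F_\psi(t)\setminus F_\psi(u)$. Then one of the following holds:*

- *some $H\in t\setminus u$ equals $K$ or has a positive edge to $K$;*
- *some $H\in u\setminus t$ has a negative edge to $K$.*

*Proof.* Go from $t$ to $t+u$ by adding the members of $u\setminus t$ one at a time, larger graphs first. Then go to $u$ by removing the members of $t\setminus u$, smaller graphs first. All intermediate sets are values. At some step, $K$ leaves the image under $F_\psi$. A removal gives the first alternative and an addition gives the second. ∎

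For an interpretation $I$, put $I_K=\{p\mid K\in I(p)\}$. Interpretations are exactly the families $(I_K)_{K\in\mathbf C}$ such that $H\subseteq K$ implies $I_H\subseteq I_K$.

For a positive program $P$, define a definite program $\Pi_I$ over atoms $p_K$ as follows. Take a rule (2) whose literals have atoms $A^1,\dots,A^k$, and a cause $K$ for which $G=K|r$ is defined. Include the rule

$$p_K\leftarrow A^1_G,\dots,A^k_G \tag{5}$$

provided that $G$ belongs to every term in the body, and that $G\in F_\psi(I(A))$ for every non-regular $(\psi::A)$ in the body. We call the latter conditions *guards at $G$*.

By (1), the iterates of the direct consequences operators of $\Pi_I$ and $P_I$ correspond. Hence $p\in\Gamma(I)_K$ iff $\Pi_I$ derives $p_K$. Only the guards depend on $I$. In (5), either $G=K$ or there is a positive edge $G\to K$.

### A.3 Proof of Theorem 1, parts 1 and 2

***Existence.*** Let $P$ be positive over $\Psi$, and suppose that $D(\Psi)$ has no odd cycle. We process its strongly connected components in topological order.

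Let $S$ be the current component and $B$ the union of the earlier ones. Both $B$ and $B\cup S$ are closed under predecessors. Suppose that some $I^0$ agrees with $\Gamma(I^0)$ on $B$, meaning that $I^0_K=\Gamma(I^0)_K$ for all $K\in B$. This is trivial for $B=\emptyset$. We find an $I$ that agrees with $\Gamma(I)$ on $B\cup S$. After the last component, Proposition 1 gives a causal stable model.

Every closed walk decomposes into cycles and is therefore even. Fix a vertex of $S$. All walks from it to a given vertex of $S$ have the same parity, since they can be closed by the same return walk. This parity splits $S$ into two sets $S^+$ and $S^-$. Within $S$, positive edges stay in one set and negative edges cross between them.

Let $X$ be the set of interpretations that agree with $I^0$ on $B$. For $I,I'\in X$, write $I\sqsubseteq I'$ if

$$I_K\subseteq I'_K\ \text{ for }K\in S^+,\qquad I_K\supseteq I'_K\ \text{ for }K\in S^-.$$

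*Step 1: $\Gamma$ maps $X$ into $X$ and preserves $\sqsubseteq$.* By Lemma 2, all members of $X$ satisfy the same guards at causes in $B$. Rules (5) with $K\in B$ have $G\in B$. Hence, for $I\in X$, the interpretation $\Gamma(I)$ agrees on $B$ with $\Gamma(I^0)$, and so with $I^0$.

Now let $I\sqsubseteq I'$, and suppose that a guard at $G\in S^+$ holds for $I$ and fails for $I'$. Apply Lemma 2 to $I(A)$ and $I'(A)$. The resulting cause $H$ lies in $S$, since the two values agree on $B$. Either $H\in S^+$ and $H\in I(A)\setminus I'(A)$, or $H\in S^-$ and $H\in I'(A)\setminus I(A)$. Both contradict $I\sqsubseteq I'$.

Rules (5) with $K\in B\cup S^+$ have $G\in B\cup S^+$. We have just shown that all such rules of $\Pi_I$ belong to $\Pi_{I'}$. Thus $\Gamma(I)_K\subseteq\Gamma(I')_K$ for $K\in S^+$. The argument for $S^-$ is symmetric.

*Step 2: a fixed point on $B\cup S$.* Let $Y$ be the set of families $x=(x_K)_{K\in B\cup S}$ of sets of atoms that agree with $I^0$ on $B$ and satisfy $x_H\subseteq x_K$ whenever $H\subseteq K$. Each of them extends to an interpretation, by $I_K=\bigcup\{x_H\mid H\in B\cup S,\ H\subseteq K\}$. So $Y$ is the non-empty set of restrictions of members of $X$. It is partially ordered by $\sqsubseteq$, and Step 1 shows that $\Gamma$ induces a monotone map $\gamma:Y\to Y$.

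A monotone map $g:Y\to Y$ has a fixed point as soon as some $x$ is comparable with $g(x)$. To see this, iterate $g$ transfinitely from $x$, taking coordinatewise limits at limit ordinals. The sequence is monotone, so each statement "$p\in x_K$" changes its truth value at most once. Each constraint defining $Y$ involves at most two such statements, so the limits stay in $Y$. The sequence must eventually become constant.

List $S$ as $K_1,\dots,K_s$, with subgraphs before supergraphs. For $K\in S$, put

$$b_K=\bigcup\{I^0_H\mid H\in B,\ H\subseteq K\}.$$

Every $x\in Y$ has $b_K\subseteq x_K$. Let $\rho_i(x)$ be the result of resetting $x_{K_j}$ to $b_{K_j}$ for all $j\le i$.

To check that $\rho_i(x)\in Y$, take $H\subseteq K$. If $K$ is not reset, the required inclusion survives because coordinates only shrink. If $K$ is reset, then $H$ is in $B$ or is also reset, and the inclusion follows from the definition of $b_K$. Each $\rho_i$ clearly preserves $\sqsubseteq$.

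We show that $\rho_i\gamma$ has a fixed point for $i=s,s-1,\dots,0$. The map $\rho_s\gamma$ is constant. Suppose that $\rho_i\gamma(x)=x$. Then $x'=\rho_{i-1}\gamma(x)$ can differ from $x$ only at $K_i$, where $x_{K_i}=b_{K_i}\subseteq x'_{K_i}$. So $x$ and $x'$ are comparable, and $\rho_{i-1}\gamma$ has a fixed point.

For $i=0$ we obtain a fixed point of $\gamma$. Any interpretation that extends it is the required $I$.

***Uniqueness.*** Suppose that $D(\Psi)$ is acyclic and that $I\ne I'$ are causal stable models of $P$. Let $K$ be the first cause in a topological order with $I_K\ne I'_K$. We show that $p\in I_K$ implies $p\in I'_K$, by induction on the derivation of $p_K$ in $\Pi_I$.

Let (5) be the last rule used. Every $A^j$ belongs to $I'_G$, either because $G$ precedes $K$ or by the induction hypothesis. Suppose that a guard of this rule, on the atom $A^j$, fails for $I'$. By Lemma 2, the values $I(A^j)$ and $I'(A^j)$ differ at $G$ or at a predecessor of $G$. Both contain $G$, and every predecessor of $G$ comes before $K$, so this is impossible.

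Hence the rule belongs to $\Pi_{I'}$, and $p\in I'_K$. By symmetry $I_K=I'_K$, a contradiction. ∎

### A.4 Proof of Theorem 1, parts 3 and 4

**Lemma 3.** *Suppose that $D(\Psi)$ has a non-empty closed walk. Let $N$ stand for $\mathit{not}$ if the walk is odd, and for $\mathit{not\ not}$ if it is even. Let $Q$ be a standard program with rules of the form*

$$p\leftarrow a_1,\dots,a_k,\ N\,b_1,\dots,N\,b_n. \tag{6}$$

*Then there is a positive program $P$ over $\Psi$ whose causal stable models are in bijection with the stable models of $Q$ and make all atoms of $P$ true. For a fixed walk, the size of $P$ is linear in that of $Q$.*

*Proof.* Write the walk as $K_0\to K_1\to\dots\to K_m=K_0$. By Lemma 1, we may rotate it so that its last edge is negative.

Let $K_i^\circ$ be the value consisting of the proper supergraphs of $K_i$. It is non-zero, because $K_i\ne\Omega$. For each atom $b$ of $Q$, put $b^0=b$ and introduce new atoms $b^i$ and $y=y_b^i$ for $1\le i\le m$. Call $b^i$ *high* if its value is $K_i$, and *low* if its value is $K_i^\circ$.

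If the $i$-th edge is witnessed by a query $\psi$ and a value $t$, add the rules

$$y\leftarrow t\qquad y\leftarrow b^{i-1}\qquad b^i\leftarrow(\psi::y),K_i\qquad b^i\leftarrow K_i^\circ.$$

Otherwise the edge is positive and $K_{i-1}=K_i|l$ for some label $l$. In that case add

$$l:\ y\leftarrow b^{i-1}\qquad b^i\leftarrow y,K_i\qquad b^i\leftarrow K_i^\circ.$$

Finally, add $b\leftarrow K_0^\circ$ for each atom $b$ of $Q$ and, for each rule (6), the rule

$$p\leftarrow K_0,\ a_1,\dots,a_k,\ b_1^m,\dots,b_n^m.$$

These rules form $P$.

For a set $M$ of atoms of $Q$, let $I_M$ make the atoms in $M$ high and the other atoms of $Q$ low. Equation (3) then determines the values of the new atoms one after another.

In the first kind of gadget, $K_{i-1}^\circ\le t$ because $K_{i-1}$ is addable to $t$. So $y$ has value $t+K_{i-1}$ if $b^{i-1}$ is high, and $t$ if it is low. In the second kind, (1) shows that $K_i\in I_M(y)$ iff $b^{i-1}$ is high. In both cases $b^i$ is high or low, a positive edge copies the state, and a negative edge reverses it. Thus $b^m$ is high iff $M$ satisfies $N\,b$. All these values are non-zero.

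By (3), a causal stable model gives each atom of $Q$ a value between $K_0^\circ$ and $K_0$. It therefore has the form $I_M$. It remains to determine when $J=\Gamma(I_M)$ equals $I_M$.

Consider the last gadget of an atom $b$, whose edge is negative.

- If $b^m$ is low in $I_M$, then $K_0\notin F_\psi(I_M(y))$. So $b^m$ is low in $J$.
- If $b^m$ is high in $I_M$, then $I_M(y)=t$ and $K_0\in F_\psi(t)\le t$. The rule $y\leftarrow t$ then makes $b^m$ high in $J$, by a derivation that uses no atom of $Q$.

It follows that the atoms of $Q$ that are high in $J$ form the least model of the standard reduct $Q^M$, and the others are low. Hence $J=I_M$ implies that $M$ is a stable model of $Q$. Conversely, if $M$ is stable, then $J$ and $I_M$ agree on the atoms of $Q$. They then agree on the new atoms, by induction along each chain of gadgets. ∎

For part 3, traverse a cycle twice and apply Lemma 3 to $\{p\leftarrow\mathit{not\ not}\ p\}$, which has two stable models. For part 4, apply it to an odd cycle. The program $\{p\leftarrow\mathit{not}\ p\}$ gives the last assertion. ∎

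### A.5 Proof of Theorem 2

Suppose that all queries in $\Psi$ are truth-functional. Then a body element has a non-zero value in $I$ iff $I^{cl}$ satisfies its standard version.

First let $I$ be a causal stable model of a positive program $R$ over $\Psi$. Products and applications of non-zero values are non-zero, so $I^{cl}$ is a model of $R^{st}$. By induction on the iterates that compute $\Gamma(I)=I$, every atom of $I^{cl}$ is derivable in $R^{st}$. Here a literal whose standard version is false contributes the term $0$ to $R_I$. Hence $I^{cl}$ is the least model of $R^{st}$.

Now let $P$ be any program over $\Psi$ and $M$ a set of atoms. Form the positive program $P/M$ by deleting the rules with a negated literal whose standard version fails in $M$, and then deleting the remaining negated literals. We have $(P/M)^{st}=(P^{st})^M$. Also, $(P/M)^I=P^I$ whenever $I^{cl}=M$. The previous paragraph now gives two facts:

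- If $I$ is a causal stable model of $P$, then $I^{cl}$ is a stable model of $P^{st}$.
- If $M$ is a stable model of $P^{st}$, then the causal stable models $I$ of $P$ with $I^{cl}=M$ are exactly the causal stable models of $P/M$.

Parts 1 and 2 of Theorem 1, applied to $P/M$, prove that both conditions are sufficient.

For necessity, take $\psi\in\Psi$ and $t\ne0$, and consider the program $\{p\leftarrow t,\ \ q\leftarrow(\psi::p)\}$. By (3), any causal stable model has $I(q)=F_\psi(t)$. The unique stable model of the standard version contains $q$ iff $F_\psi(1)\ne0$. So either correspondence forces $\psi$ to be truth-functional.

If $D(\Psi)$ has a cycle, part 3 of Theorem 1 gives a program for which $I\mapsto I^{cl}$ is not injective. If it has an odd cycle, part 4 gives a positive program without causal stable models, although its standard version has a stable model. ∎

### A.6 Proof of Corollary 1

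Given $I$, let $P_\alpha[I]$ consist of the rules whose head has level $\alpha$, with each literal on an atom of lower level replaced by its value in $I$. This is a positive program over $\Psi_\alpha$, and it depends only on the values of $I$ below level $\alpha$.

The least model $\Gamma(I)$ of $P_I$ can be computed level by level. Suppose that it agrees with $I$ below level $\alpha$. Since $I(A)*F_\psi(I(A))=I(\psi::A)$, its part at level $\alpha$ is then the least model of $(P_\alpha[I])_I$.

By Proposition 1 and transfinite induction, $I$ is a causal stable model of $P$ iff, for every $\alpha$, its part at level $\alpha$ is a causal stable model of $P_\alpha[I]$. Theorem 1 provides at least one choice at each level, and exactly one in the acyclic case. ∎

### A.7 Proof of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Let $H\to K$ be a negative edge with witnesses $\psi$ and $t$. Choose $G\subseteq K$ in $\min t$ with $\psi(G,t)=1$. Since $K\notin F_\psi(t+H)$, either $G$ is not minimal in $t+H$ or $\psi(G,t+H)=0$. In the first case $H\subsetneq G\subseteq K$. In the second, $w(H)<w(G)\le w(K)$.

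Together with Lemma 1, this shows that the pair consisting of $w(K)$ and the number of edges of $K$ increases lexicographically along every edge of $D(\Psi)$. ∎

*Proof of Theorem 3.* For part 1, let $w(G)$ be the number of agents in $\mathfrak A$ that $G$ meets. Monotonic and contributory queries ignore their second argument, so Proposition 2 imposes no condition on them. For $\psi^{nec}_{\mathcal A}$, its premises imply that $G$ meets $\mathcal A$ and $H$ does not. As $\mathfrak A$ is a chain, every agent met by $H$ includes $\mathcal A$ and is therefore met by $G$. Hence $w(H)<w(G)$.

Next we construct the cycles. Let $\Omega_{\mathcal A}$ be the complete graph on $Lb\setminus\mathcal A$. It is addable to $t=\sum\mathcal A$. For $\psi=\psi^{nec}_{\mathcal A}$, we have $F_\psi(t)=t$ and $F_\psi(t+\Omega_{\mathcal A})=0$. Thus there is a negative edge $\Omega_{\mathcal A}\to\Omega_{\mathcal B}$ whenever $\mathcal A\not\subseteq\mathcal B$, and two incomparable agents give a cycle.

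If $\mathcal B$ is incomparable with two distinct agents $\mathcal A$ and $\mathcal C$, we may assume $\mathcal C\not\subseteq\mathcal A$. Then $\Omega_{\mathcal A}\to\Omega_{\mathcal B}\to\Omega_{\mathcal C}\to\Omega_{\mathcal A}$ is an odd cycle. This proves part 3.

It remains to exclude odd cycles in part 2. Monotonic queries create no negative edges. So each negative edge $H\to K$ comes from an agent $\mathcal A$ that $K$ meets and $H$ does not. Let $H'\to K'$, with agent $\mathcal A'$, be the next negative edge on a cycle. Lemma 1 gives $K\subseteq H'$, and therefore $\mathcal A\not\subseteq\mathcal A'$. That is, either $\mathcal A'\subsetneq\mathcal A$ or the two agents are incomparable.

Let $h(\mathcal A)$ count the agents strictly included in $\mathcal A$. If two agents are incomparable, any third agent is comparable with both, and so lies below both or above both. Hence incomparable agents have the same value of $h$, while a step to a strictly smaller agent lowers $h$. Around a cycle, every step must therefore go to the unique incomparable agent. The number of negative edges is then even. ∎

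## Appendix B. Complexity assessment

### B.1 Proof of Corollary 2

For fixed $Lb$ there are finitely many values and queries. So $\Pi_I$ has linear size, and $\Gamma(I)$ is computable in polynomial time.

If there is no odd cycle, follow the construction in A.3. It runs $|\mathbf C|$ monotone iterations in total. Each changes the family at most $|\mathbf C|$ times per atom of the program, so the total time is polynomial.

If there is an odd cycle, membership in NP follows by guessing $I$ and checking $\Gamma(I)=I$. Hardness follows from part 4 of Theorem 1, since existence of a stable model is NP-complete for standard programs without double negation (Marek and Truszczyński 1991). ∎

### B.2 Proof of Theorem 4

***Membership.*** There are at most $2^{|Lb|^2}$ causes. We can therefore guess $I$, evaluate all terms and guards, build $\Pi_I$ and check $\Gamma(I)=I$ in exponential time. Both $\psi^{dec}$ and $\psi^{resp}_{\mathcal A,k}$ can be evaluated within this bound.

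***Hardness.*** A *kernel* of a binary relation $E$ on $\{0,1\}^n$ is a set $X$ such that $v\in X$ iff no $u\in X$ has $E(u,v)$.

**Lemma 4.** *Let $n\ge2$, and let $E$ be given by a Boolean circuit of size $s$. In each of the two classes of Theorem 4, one can construct in polynomial time a program with $O(n+s)$ symbols whose causal stable models are in bijection with the kernels of $E$.*

*Proof.* We treat the decisive case and the responsibility case together. The index $i$ ranges over the integers modulo $3$. Let $E_0=E$, and let $E_1$ and $E_2$ be equality. Write $\bar u$ for the bitwise complement of $u$.

Use labels $a_i$ and $x^i_{j,b}$, for $1\le j\le n$ and $b\in\{0,1\}$. The labels $x^i_{j,b}$ form *register* $i$. Define the terms

$$[u]_i=\prod_j x^i_{j,u_j},\qquad all_i=\prod_j(x^i_{j,0}+x^i_{j,1}),\qquad bad_i=\sum_j x^i_{j,0}*x^i_{j,1}.$$

Thus $all_i=\sum_u[u]_i$. Call the addends of $bad_i$ *pairs*, and call the causes $\tau_i(u)=a_i*[u]_i$ *tokens*. A product of labels is a graph with only loops, so it is a subgraph of $K$ iff its labels are vertices of $K$.

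Build a NAND circuit $C_i$ that accepts $(u,w)$ iff $E_i(u,\bar w)$ in the decisive case, and iff $E_i(u,w)$ in the responsibility case. Introduce atoms $g^0,g^1$ for each gate $g$, with the following rules:

- if $g$ reads $u_j$, the rules $g^b\leftarrow x^i_{j,b}$ for $b\in\{0,1\}$;
- if $g$ reads $w_j$, the rules $g^b\leftarrow x^{i+1}_{j,b}$ for $b\in\{0,1\}$;
- if $g=\mathrm{NAND}(f,h)$, the three rules $g^1\leftarrow f^0$, $\ g^1\leftarrow h^0$ and $g^0\leftarrow f^1,h^1$.

Let $e_i$ be the atom $g^1$ of the output gate. These rules are acyclic, so (3) fixes the values of their atoms. Suppose that the vertices of $K$ in registers $i$ and $i+1$ are exactly those of $[u]_i*[w]_{i+1}$. By induction on the gates, $K$ belongs to the value of $e_i$ iff $C_i$ accepts $(u,w)$.

Complete the program with the rules

$$
\begin{array}{ll}
d_i\leftarrow in_i,\ e_i,\ all_{i+1} & d_i\leftarrow bad_i+bad_{i+1}\\
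c_{i+1}\leftarrow(\varphi_i::d_i) & c_{i+1}\leftarrow a_{i+1}*all_{i+1}+bad_{i+1}\\
in_{i+1}\leftarrow(\chi_{i+1}::c_{i+1})\qquad &
\end{array}
$$

In the decisive case, $\varphi_i=\chi_i=\psi^{dec}$. In the responsibility case, $\varphi_i=\psi^{resp}_{\{a_i\},2n}$ and $\chi_i=\psi^{resp}_{\{a_i\},n}$. We first analyse an arbitrary solution $I$ of (3).

*Step 1: each $I(in_i)$ is a sum of tokens.* The query $\psi^{resp}_{\{a\},k}$ rejects every $G\in t$ without the vertex $a$, since $G$ itself would have to meet $\{a\}\cup\Delta$. In particular, it rejects pairs. The decisive query also rejects the pairs in $I(d_i)$ and $I(c_{i+1})$, because each of these values contains another, disjoint pair.

A minimal cause $G$ of $I(\varphi_i::d_i)$ is thus minimal in $I(d_i)$ and is not a pair. So it contains no pair of register $i+1$, and its vertices in that register are exactly those of some $[w]_{i+1}$.

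Suppose that such a $G$ is also minimal in $I(c_{i+1})$. If it has the vertex $a_{i+1}$, it contains the token $\tau_{i+1}(w)$ and so equals it. If not, $\chi_{i+1}$ rejects it. In the decisive case, the reason is that $G$ is disjoint from $\tau_{i+1}(\bar w)$.

The other minimal causes of $I(c_{i+1})$ are pairs and tokens. Hence there are sets $X_i\subseteq\{0,1\}^n$ with

$$I(in_i)=\sum_{u\in X_i}\tau_i(u). \tag{7}$$

*Step 2: the first query.* By (7), the minimal causes of $I(d_i)$ other than pairs are exactly the causes

$$G_{u,w}=\tau_i(u)*[w]_{i+1},\qquad\text{where }u\in X_i\text{ and }C_i\text{ accepts }(u,w).$$

All of them are accepted by $\varphi_i$. In the decisive case, they share the vertex $a_i$, and each shares a vertex with every pair of the two registers. In the responsibility case, take for $\Delta$ the $2n$ labels of $[\bar u]_i*[\bar w]_{i+1}$.

*Step 3: the second query.* The minimal causes of $I(c_{i+1})$ are now the causes $G_{u,w}$, the pairs of register $i+1$, and all tokens $\tau_{i+1}(v)$.

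In the decisive case, $\tau_{i+1}(v)$ shares a vertex with each of these pairs and tokens. It is disjoint from $G_{u,w}$ iff $w=\bar v$.

In the responsibility case, a set $\Delta$ for $\tau_{i+1}(v)$ must avoid $[v]_{i+1}$, meet all $n$ pairs and have at most $n$ labels. So it consists of the labels of $[\bar v]_{i+1}$. Then $G_{u,w}$ fails to meet $\{a_{i+1}\}\cup\Delta$ iff $w=v$.

By the choice of $C_i$, both cases give

$$X_{i+1}=\{v\mid\text{no }u\in X_i\text{ has }E_i(u,v)\}. \tag{8}$$

So $X_2$ is the complement of $X_1$, and $X_0$ is the complement of $X_2$. Hence $X_0=X_1$ is a kernel of $E$, and it determines $I$. Conversely, a kernel gives sets $X_i$ satisfying (8). By Steps 2 and 3, the values (7) then extend to a unique solution of (3).

*Step 4: every solution is stable.* A solution $I$ is a model of $P_I$, so $J=\Gamma(I)\le I$. The rules give $J(c_i)\ge a_i*all_i\ge I(in_i)$. Therefore $J(in_i)=J(c_i)*I(in_i)=I(in_i)$. The circuit atoms have the same values in $I$ and $J$. It follows that $J(d_i)=I(d_i)$, and then that $J(c_{i+1})=I(c_{i+1})$. Thus $J=I$. ∎

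For part 2, we reduce from *succinct 3-colouring*. The input is a circuit for the adjacency relation of a graph on $\{0,1\}^m$, and the question is whether the graph is 3-colourable. This problem is NEXP-complete (Papadimitriou and Yannakakis 1986; Kolaitis and Papadimitriou 1991).

Let $n=m+2$, and read a string as a pair $(v,c)$ with $c\in\{0,1,2,3\}$. Let $E$ consist of the following arcs:

- from $(v,c)$ to $(v,c')$, for $c\ge1$ and $c'\ne c$;
- from $(v,c)$ to $(w,c)$, for $c\ge1$ and adjacent $v,w$;
- from $(v,0)$ to itself.

A circuit for $E$ can be built in polynomial time. A kernel cannot contain $(v,0)$, so it contains some $(v,c)$ with $c\ge1$. There are no arcs inside a kernel, so this $c$ is unique and defines a proper colouring. Conversely, the pairs $(v,c)$ of a proper colouring form a kernel. Lemma 4 now proves part 2.

For part 3, let $E(u,v)$ hold iff $u$ and $v$ differ exactly in their last bit. This relation has a circuit of size $O(n)$. Its kernels choose one string from each of $2^{n-1}$ disjoint two-element sets, so there are $2^{2^{n-1}}$ of them.

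Each kernel and its complement are non-empty, so all atoms $in_i$ are true in every resulting model. The atoms $c_i$ and $d_i$ are always true, and the circuit atoms have fixed values. All these models therefore have the same true atoms. ∎
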